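\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
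\DeclareMathOperator{\Pdim}{Pdim}

\title{A Short Proof of the Learnability of Cut Generating Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut generating functions turn rows of a simplex tableau into cutting planes, and the choice of function can greatly affect the size of the branch-and-cut tree. Cheng and Basu bounded the sample complexity of learning a good function from a one-row family and from a $k$-row family. Their proof rests on a structure theorem for branch-and-cut trees and on the geometry of lifting regions. We give a short proof that needs neither. The main observation is that a single list of linear systems describes every vertex of every linear program that the search can meet. The only outside tool is Warren's bound on sign patterns. The proof also gives more: for $n$ variables bounded by $\varrho$ and $m$ constraints, the pseudo-dimension is $\cO(kn\log((m+n)\varrho))$. This saves a factor of $n$ and removes the dependence on the distance of the parameters from the boundary of the simplex.
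\end{abstract}

\section{Introduction}

Integer programs are usually solved by branch-and-cut, which combines a tree search with cutting planes that tighten the linear programming (LP) relaxation. Cut generating functions, which go back to Gomory and Johnson~\cite{GJ72}, supply continuous families of such cuts. It is hard to predict which member of a family will lead to a small tree, so one may try to learn a good member from sample instances. The number of samples that this requires is controlled by the pseudo-dimension of the tree size. Balcan, Prasad, Sandholm and Vitercik bounded this quantity for Chv\'atal--Gomory cuts~\cite{BPSV21} and for Gomory mixed-integer cuts~\cite{BPSV22}.

Cheng and Basu~\cite{CB24} did the same for two families of cut generating functions. Their main results, Theorems~3.2 and~4.3 of~\cite{CB24}, are the pseudo-dimension bounds
\begin{equation}\label{eq:old}
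\cO\big(n^2\log((m+n)\varrho)\big)
\qquad\text{and}\qquad
\cO\big(kn^2\log((m+n)\varrho)+k^2\log(n\tau)\big)
\end{equation}
for a one-row family and a $k$-row family, respectively. Here the instances have $m$ constraints and $n$ variables bounded by $\varrho$, and the parameters of the second family are at least $1/\tau$. Later work gives lower bounds for learning to cut~\cite{KL26}, and upper bounds for policies that choose among finitely many actions at each step~\cite{CB25}. We know of no other proof of~\eqref{eq:old}.

This paper gives a shorter proof, which yields $\cO(kn\log((m+n)\varrho))$ for both families (with $k=1$ for the first). It departs from~\cite{CB24} in two places.

\begin{enumerate}
\item The proof in~\cite{CB24} invokes Theorem~4.5 of~\cite{BPSV22}. That theorem uses $\cO(14^n(m+2n)^{3n^2}\varrho^{5n^2})$ hypersurfaces to divide the space of cuts into regions with a constant tree. It is proved by successive refinements, which handle the LP optimum, the branching decisions, integrality and pruning in turn. We replace this analysis by one count (Lemma~\ref{lem:main}). Apart from the cut, all the LPs in all possible trees take their constraints from the same $m+n(\varrho+1)$ hyperplanes. We list the points determined by $n$ hyperplanes at a time. Each test made by the algorithm involves a bounded number of these points, so we can list the tests too, without asking where in the tree they occur.

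\item To describe the cut coefficients, \cite{CB24} locates the breakpoints of the one-row functions, and derives an evaluation algorithm for the $k$-row functions from results on lifting regions and generalized cross-polytopes~\cite{BS19}. We only need each coefficient to be a max--min expression in few affine functions of the parameters. For both families this follows from the definition by monotonicity (Propositions~\ref{prop:one} and~\ref{prop:k}). This route also avoids an error in the evaluation algorithm (Remark~\ref{rem:alg}).
\end{enumerate}

Several ideas in the proof are borrowed. Bounding the pseudo-dimension by counting the distinct polynomial tests of an algorithm is the method of Goldberg and Jerrum~\cite{GJ95}, in the form emphasized by Bartlett, Indyk and Wagner~\cite{BIW22}. The finite set of branching constraints, and Cramer's rule for an LP with a variable cut, both appear in~\cite{BPSV22}. Sakaue and Oki~\cite[Lemma~4.3]{SO24} combine Warren's bound with an enumeration of the bases of one parametric LP. Our contribution is to use one such enumeration for the entire search, together with the two max--min formulas.

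Section~\ref{sec:setup} fixes the model and states the main lemma. Sections~\ref{sec:one} and~\ref{sec:k} apply it to the two families, and Section~\ref{sec:nn} treats parameters chosen by a neural network. The appendices contain the remaining proofs in full.

\section{Formal setup of the problem}\label{sec:setup}

Inequalities between vectors and the ceiling $\lceil\cdot\rceil$ are taken coordinatewise, and $\one$ is the all-ones vector. The \emph{sign} of a real number is one of $-,0,+$.

\subsection{Integer linear programming background}\label{sec:ip}

Fix positive integers $m,n,\varrho$. An instance $I=(A,\bb,\cc)\in\Z^{m\times n}\times\Z^m\times\R^n$ is the problem
\[
\max\{\cc^\T\x : A\x\le\bb,\ \x\ge\zero,\ \x\in\Z^n\}.
\]
Let $\cI$ be the set of instances whose LP relaxation has its feasible region in $[0,\varrho]^n$.

\paragraph{Cut generating functions.}
Add slack variables, take an optimal simplex tableau, and choose $k\le m$ of its rows whose right-hand side has fractional part $\f\in[0,1)^k\setminus\{\zero\}$. These choices depend on $I$ alone. (If there are no such rows, no cut is added and the instance plays no role below.) Let $\rr^1,\dots,\rr^n\in\R^k$ be the columns of the nonbasic variables in these rows. The $i$-th nonbasic variable is an original or a slack variable, so it is an affine function $y_i(\x)$ of $\x$. A \emph{cut generating function} is a subadditive, $\Z^k$-periodic function $\pi:\R^k\to\R_+$ with $\pi(\zero)=0$ and $\pi(\f)=1$. It gives the cut
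\begin{equation}\label{eq:cut}
\sum_{i=1}^n\pi(\rr^i)\,y_i(\x)\ge1 .
\end{equation}

\paragraph{Branch-and-cut.}
The bounds~\eqref{eq:old} concern the algorithm analyzed in~\cite{BPSV22}. It adds the cut at the root and then branches on variables. Thus a \emph{node LP} consists of the LP relaxation, the cut, and some bounds $\x_j\le\ell$ or $\x_j\ge\ell$ with $\ell\in\{0,\dots,\varrho\}$. A node is fathomed if its LP is infeasible, has an integral solution, or is no better than the incumbent. The branching variable maximizes the product score
\[
\max\{z-z_j^-,10^{-6}\}\cdot\max\{z-z_j^+,10^{-6}\},
\]
where $z$ is the LP value at the node and $z_j^\pm$ are the LP values after branching on $\x_j$. The search stops when it is complete or the tree has $B$ nodes. For the tree to be well defined, ties between optimal vertices must be broken by some rule. We allow the lexicographic rule, or any priority order on the bases of the node LP that does not depend on the coefficients of the cut.

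We use only the following property. The algorithm is deterministic, and there is a fixed finite set $\Xi$ of real polynomials in variables $u_1,\dots,u_s$, containing $u_1-u_2$, such that the cut affects the run only through the answers to two kinds of steps:
\begin{enumerate}
\item[(S1)] Ask whether a node LP is feasible. If it is, its optimal vertex is stored.
\item[(S2)] Ask for the sign of $\xi(u_1,\dots,u_s)$, where $\xi\in\Xi$ and each $u_i$ is an integer in $[0,\varrho]$, or a coordinate or the objective value of a stored vertex.
\end{enumerate}
Indeed, rounding, integrality checks and pruning need only the test $u_1-u_2$. Product scores are compared by testing $u_1-u_2-10^{-6}$ and then one of finitely many polynomials of degree at most two. An infeasible child is detected by (S1), and its factor may be set to $+\infty$ or to a fixed constant. Depth-first and best-bound node selection need no further tests. Our results hold for every algorithm with this property, and the constants in $\cO(\cdot)$ depend only on $\Xi$.

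\subsection{Sample complexity of selecting cut generating functions}

Let the cut depend on a parameter $\bmu\in\cP\subseteq\R^d$, and let $h(I,\bmu)\in[0,B]$ be the size of the resulting tree. The class $\cH=\{h(\cdot,\bmu):\bmu\in\cP\}$ \emph{shatters} the instances $I_1,\dots,I_t$ if there are thresholds $\theta_1,\dots,\theta_t$ for which the statements $h(I_j,\bmu)\ge\theta_j$ take all $2^t$ combinations of truth values as $\bmu$ varies. The largest such $t$ is the pseudo-dimension $\Pdim(\cH)$. For any distribution on $\cI$, a sample of size
\[
\cO\Big(\frac{B^2}{\varepsilon^2}\Big(\Pdim(\cH)\log\frac B\varepsilon+\log\frac1\delta\Big)\Big)
\]
estimates the expected tree size within $\varepsilon$ for all $\bmu$ at once, with probability at least $1-\delta$~\cite[Chapter~19]{AB99}.

Call a function on $\cP$ \emph{$K$-simple} if it is built by maxima and minima from at most $K$ affine functions of $\bmu$, called its \emph{pieces}. The next lemma, proved in Appendix~\ref{app:aux}, is all that we need about branch-and-cut.

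\begin{lemma}\label{lem:main}
Suppose that for each $I\in\cI$ the cut can be written as
\begin{equation}\label{eq:simple}
\sum_{i=1}^n g_i(\bmu)\,y_i(\x)\ge g_0(\bmu),
\end{equation}
where $g_0,\dots,g_n$ are $K$-simple functions that may depend on $I$. Then:
\begin{enumerate}
\item[(a)] For each $I$ there is a set $\cF_I$ of at most $\Gamma=(K(m+n)\varrho)^{\cO(n)}$ polynomials of degree at most $a=\cO(1)$ whose signs at $\bmu\in\cP$ determine the tree.
\item[(b)] $\Pdim(\cH)=\cO\big(dn\log(K(m+n)\varrho)\big)$.
\end{enumerate}
\end{lemma}

\section{One-dimensional cut generating functions}\label{sec:one}

\subsection{The construction}

The first family in~\cite{CB24} is due to Gomory and Johnson~\cite{GJ03}. For $f\in(0,1)$, integers $p,q\ge2$ and slopes $s_1,s_2$, put
\begin{align*}
\phi_i^1(r)&=s_1r+i\,\frac{1-fs_1}{p}, &
\phi_i^2(r)&=s_2r+(i-1)\frac{1-fs_2}{p-1},\\
\psi_j^1(r)&=s_1(r-1)+(j-1)\frac{1+(1-f)s_1}{q-1}, &
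\psi_j^2(r)&=s_2(r-1)+j\,\frac{1+(1-f)s_2}{q}.
\end{align*}
The function $\pi^{p,q}_{f,s_1,s_2}$ has period $1$, and for $r\in[0,1)$ it equals
\begin{equation}\label{eq:one}
\max\Big\{\max_{1\le i\le p}\min\{\phi_i^1(r),\phi_i^2(r)\},\ \max_{1\le j\le q-1}\min\{\psi_j^1(r),\psi_j^2(r)\}\Big\}.
\end{equation}
The parameter $\bmu\in[0,1]^2$ sets the slopes by
\begin{equation}\label{eq:slopes}
s_1=\frac1{f-1}-M_1\bmu_1,\qquad s_2=\frac1f+M_2\bmu_2 .
\end{equation}
In~\cite{CB24}, the numbers $M_1,M_2\ge0$ are chosen in terms of $f,p,q$ so that the cut is valid. Their values do not matter here.

\subsection{Pseudo-dimension bound}

However large $p$ and $q$ are, only three values of $i$ and three values of $j$ matter in~\eqref{eq:one} for a given $r$. This gives the following statement, proved in Appendix~\ref{app:one}.

\begin{proposition}\label{prop:one}
For fixed $f,p,q$ and $r$, the function $\bmu\mapsto\pi^{p,q}_{f,s_1,s_2}(r)$ is $12$-simple on $[0,1]^2$.
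\end{proposition}

\begin{theorem}\label{thm:one}
Let $T(I,\bmu)$ be the tree size when the cut from $\pi^{p,q}_{f,s_1,s_2}$, with slopes~\eqref{eq:slopes}, is added at the root. Then, uniformly in $p$ and $q$,
\[
\Pdim\big(\{T(\cdot,\bmu):\bmu\in[0,1]^2\}\big)=\cO\big(n\log((m+n)\varrho)\big).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:one}, Lemma~\ref{lem:main} applies to~\eqref{eq:cut} with $d=2$, $K=12$ and $g_0=1$.
\end{proof}

\section{$k$-dimensional cut generating functions}\label{sec:k}

\subsection{The construction}

For $\f\in[0,1)^k\setminus\{\zero\}$ and $\bmu\in\R^k_{>0}$, the second family in~\cite{CB24} is given by
\[
\pi_{\f,\bmu}(\rr)=\min_{\z\in\rr+\Z^k}\Psi_\bmu(\z),
\qquad
\Psi_\bmu(\z)=\max\Big\{\frac{\bmu^\T\z}{\bmu^\T\f},\ \eta(\z)\Big\},
\qquad
\eta(\z)=\max_{1\le i\le k}\frac{\z_i}{\f_i-1}.
\]
This is the trivial lifting of the gauge of a simplex; see~\cite{BJ80,BS19}. In~\cite{CB24} the parameter is restricted to $\Delta_k^\tau=\{\bmu:\bmu\ge\frac1\tau\one,\ \one^\T\bmu=1\}$. We allow every positive $\bmu$.

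\subsection{Computation and pseudo-dimension}

The minimum over $\rr+\Z^k$ can be restricted to $k+1$ points that do not depend on $\bmu$. The proof is in Appendix~\ref{app:k}.

\begin{proposition}\label{prop:k}
Fix $\f$ and $\rr$, and let $\z(\lambda)=\rr+\lceil\lambda(\f-\one)-\rr\rceil$. The set $Z=\{\z(\lambda):0\le\lambda\le1\}$ has at most $k+1$ points, and for every $\bmu\in\R^k_{>0}$,
\[
(\bmu^\T\f)\,\pi_{\f,\bmu}(\rr)=\min_{\z\in Z}\ \max\{\bmu^\T\z,\ \eta(\z)\,\bmu^\T\f\}.
\]
In particular, the left side is a $(2k+2)$-simple function of $\bmu$.
\end{proposition}

\begin{theorem}\label{thm:k}
Let $T^k(I,\bmu)$ be the tree size when the cut from $\pi_{\f,\bmu}$ is added at the root. Then
\[
\Pdim\big(\{T^k(\cdot,\bmu):\bmu\in\R^k_{>0}\}\big)=\cO\big(kn\log((m+n)\varrho)\big).
\]
The same bound therefore holds on $\Delta_k^\tau$ for every $\tau$.
\end{theorem}

\begin{proof}
Multiply~\eqref{eq:cut} by $\bmu^\T\f>0$. By Proposition~\ref{prop:k}, Lemma~\ref{lem:main} applies with $d=k$, $K=2k+2\le2m+2$ and $g_0(\bmu)=\bmu^\T\f$.
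\end{proof}

Theorems~\ref{thm:one} and~\ref{thm:k} imply both bounds in~\eqref{eq:old}.

\begin{remark}\label{rem:alg}
Algorithm~1 of~\cite{CB24} translates $\rr$ to a point $\bar\rr\in\prod_i[\f_i-1,\f_i)$ and then changes at most one coordinate. This can miss the minimum. Take
\[
k=3,\qquad \f=\big(\tfrac12,\tfrac12,\tfrac12\big),\qquad \bmu=\big(\tfrac13,\tfrac13,\tfrac13\big),\qquad \rr=\big(\tfrac9{16},\tfrac9{16},0\big).
\]
Then $\bar\rr=(-\frac7{16},-\frac7{16},0)$ and $Z=\{\rr,\bar\rr\}$, so $\pi_{\f,\bmu}(\rr)=\min\{\frac34,\frac78\}=\frac34$. Changing one coordinate of $\bar\rr$ leaves $\eta\ge\frac78$, and the algorithm returns $\frac78$. Its output is never smaller than $\pi_{\f,\bmu}(\rr)$, so the cuts it produces are still valid. However, the proof of the second bound in~\eqref{eq:old} uses the same reduction to one coordinate, through Proposition~4.2 of~\cite{CB24}. Theorem~\ref{thm:k} shows that the bound itself is correct.
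\end{remark}

\section{Learnability of instance-dependent cut generating functions}\label{sec:nn}

As in~\cite{CKFB24,CB24}, one can let a neural network choose $\bmu$ from a fixed encoding of the instance. Let $\varphi(I,\w)$ be the output of a ReLU network with weights $\w\in\R^W$, $L$ layers and $U\ge2$ units, outputs included. Each output may be clipped to an interval. Let $\cW$ be the set of weights for which $\varphi(I,\w)$ is an admissible parameter for every $I$. Clipping to $[0,1]$ in the first family, or to $[1/\tau,1]$ in the second, gives $\cW=\R^W$. No normalization is needed, since scaling $\bmu$ does not change $\pi_{\f,\bmu}$.

Part~(a) of Lemma~\ref{lem:main} also sharpens Theorem~5.1 of~\cite{CB24}, whose bounds contain the term $n^2W\log((m+n)\varrho)$. The proof is in Appendix~\ref{app:nn}.

\begin{theorem}\label{thm:nn}
For $h=T$ and for $h=T^k$,
\[
\Pdim\big(\{I\mapsto h(I,\varphi(I,\w)):\w\in\cW\}\big)=\cO\big(LW\log U+nW\log((m+n)\varrho)\big).
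\]
\end{theorem}

\appendix

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Warren~\cite{W68}; see {\cite[Corollary~2.1]{GJ95}}]\label{lem:warren}
Let $N\ge d$ and $a\ge1$. A list of at most $N$ real polynomials of degree at most $a$ takes at most $(8eaN/d)^d$ different sign vectors on $\R^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(a) Fix $I$. We list all possible vertices and all possible tests, and then compare two runs.

\emph{The vertices.} Replacing each $g_i$ in~\eqref{eq:simple} by one of its pieces gives at most $K^{n+1}$ \emph{candidate cuts}, with coefficients affine in $\bmu$. A \emph{candidate} consists of a candidate cut and a choice of $n$ among the following $H=m+n(\varrho+1)+1$ equations:
\[
(A\x)_i=\bb_i\ \ (1\le i\le m),\qquad
\x_j=\ell\ \ (1\le j\le n,\ \ell=0,\dots,\varrho),\qquad
\text{the candidate cut at equality.}
\]
There are at most $K^{n+1}H^n$ candidates. In each of them at most one equation depends on $\bmu$, and a determinant is linear in each row. So the determinant $D(\bmu)$ of the system is affine in $\bmu$. By Cramer's rule, wherever $D(\bmu)\neq0$ the solution $\x(\bmu)$ is an affine function of $\bmu$ divided by $D(\bmu)$. Discard the candidates with $D\equiv0$.

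\emph{The tests.} Let $\cQ$ be the following list of functions of $\bmu$:
\begin{itemize}
\item the constants $0,\dots,\varrho$ and the pieces of $g_0,\dots,g_n$;
\item for each candidate, the coordinates of $\x(\bmu)$, its objective value, and its slacks in $A\x\le\bb$ and in the candidate cut.
\end{itemize}
Each member is a polynomial of degree at most two, divided by $1$ or by a determinant $D$. Moreover,
\[
|\cQ|\le\varrho+1+(n+1)K+(m+n+2)K^{n+1}H^n=(K(m+n)\varrho)^{\cO(n)}.
\]
Let $\cF_I$ consist of the determinants $D$ and of all expressions $\xi(u_1,\dots,u_s)$ with $\xi\in\Xi$ and $u_1,\dots,u_s\in\cQ$, each multiplied by a fixed even power of the denominators of the $u_i$ to make it a polynomial. This multiplication preserves the sign wherever the $u_i$ are defined. The polynomials have degree $\cO(1)$, and there are at most $|\cQ|+|\Xi|\,|\cQ|^s=(K(m+n)\varrho)^{\cO(n)}$ of them.

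\emph{The two runs.} Suppose that $\cF_I$ has the same signs at $\bmu,\bmu'\in\cP$. Then the same members of $\cQ$ are defined at both points, and since $u_1-u_2\in\Xi$, they are ordered in the same way, ties included. The order of the pieces determines which piece a max--min expression selects. Hence one candidate cut is the true cut at both $\bmu$ and $\bmu'$.

Consider any node LP. Its feasible region is a polytope, and each vertex solves a nonsingular system of $n$ of its constraints. Every such system is a candidate with the cut just identified. The same systems are nonsingular at $\bmu$ and at $\bmu'$. The order of $\cQ$ tells us which of their solutions are feasible for the node LP, and how these compare in objective value and in each coordinate. So either the LP is infeasible at both parameters, or its chosen optimal vertices are $\x(\bmu)$ and $\x(\bmu')$ for one and the same candidate.

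Thus a step (S1) has the same answer in both runs and stores the same candidate. A step (S2) then asks for the sign of the same member of $\cF_I$, and also has the same answer. By induction on the steps, the two runs build the same tree.

(b) Suppose that $I_1,\dots,I_t$ are shattered, where $t\ge d$. By~(a), the signs of at most $t\Gamma$ polynomials of degree at most $a$ determine all $t$ tree sizes. Lemma~\ref{lem:warren} gives $2^{t/d}\le8ea\Gamma\,t/d$. Since $y\le2^{1+y/2}$ for every real $y$, we get
\[
t\le2d\log_2(16ea\Gamma)=\cO\big(dn\log(K(m+n)\varrho)\big).\qedhere
\]
\end{proof}

\section{Proofs for results in Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We may assume $r\in[0,1)$, and we omit the argument $r$. With $u=r/f\ge0$,
\[
\phi_i^1=u+\frac{1-fs_1}{p}\,(i-pu),\qquad
\phi_i^2=u+\frac{fs_2-1}{p-1}\,\big(1+(p-1)u-i\big).
\]
Both fractions are nonnegative by~\eqref{eq:slopes}. Let $1\le i\le p$.
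\begin{itemize}
\item If $i\le pu$, then $1+(p-1)u-i\ge1-i/p\ge0$, so $\phi_i^1\le u\le\phi_i^2$. The minimum is $\phi_i^1$, which is nondecreasing in $i$.
\item If $i\ge pu+1$, then $1+(p-1)u-i\le-u\le0$, so $\phi_i^2\le u\le\phi_i^1$. The minimum is $\phi_i^2$, which is nonincreasing in $i$.
\end{itemize}
In the maximum over $i$ it therefore suffices to keep the last index of the first kind, the first index of the second kind, and the index in $(pu,pu+1)$, whichever of these exist. They do not depend on $\bmu$.

With $v=(1-r)/(1-f)\ge0$, we similarly have
\[
\psi_j^2=v+\frac{1+(1-f)s_2}{q}\,(j-qv),\qquad
\psi_j^1=v+\frac{(f-1)s_1-1}{q-1}\,\big(1+(q-1)v-j\big),
\]
again with nonnegative fractions. The same argument leaves at most three indices $j$. Hence~\eqref{eq:one} is the maximum of at most six minima, each of two affine functions of $\bmu$.
\end{proof}

\section{Proofs for results in Section~\ref{sec:k}}\label{app:k}

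\begin{proof}[Proof of Proposition~\ref{prop:k}]
As $\lambda$ goes from $0$ to $1$, each number $\lambda(\f_i-1)$ decreases by at most $1$. So each coordinate of $\z(\lambda)$ changes at most once, and $|Z|\le k+1$.

By the definition of $\Psi_\bmu$,
\begin{equation}\label{eq:level}
\Psi_\bmu(\z)\le\lambda
\quad\Longleftrightarrow\quad
\z\ge\lambda(\f-\one)\ \text{ and }\ \bmu^\T\z\le\lambda\,\bmu^\T\f .
\end{equation}
Among the points of $\rr+\Z^k$ that satisfy the first inequality on the right, $\z(\lambda)$ is the least in every coordinate. Since $\bmu>\zero$, if any point of $\rr+\Z^k$ satisfies both inequalities, then so does $\z(\lambda)$.

Now take $\z\in\rr+\Z^k$ and put $\lambda=\Psi_\bmu(\z)$. We have $\lambda\ge0$, as otherwise~\eqref{eq:level} gives both $\z>\zero$ and $\bmu^\T\z<0$. If $\lambda\le1$, then $\z(\lambda)\in Z$ and $\Psi_\bmu(\z(\lambda))\le\lambda$. If $\lambda>1$, then $\Psi_\bmu(\z(1))\le1<\lambda$ by~\eqref{eq:level}, because $\f-\one\le\z(1)\le\f$. Hence $\pi_{\f,\bmu}(\rr)=\min_{\z\in Z}\Psi_\bmu(\z)$. Multiplying by $\bmu^\T\f$ gives the formula.
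\end{proof}

\section{Proofs for results in Section~\ref{sec:nn}}\label{app:nn}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
We use the layer-by-layer count of~\cite{BMM98}, which was applied to algorithm selection in~\cite{CKFB24}. For both families, Lemma~\ref{lem:main}(a) holds with $\log\Gamma=\cO(n\log((m+n)\varrho))$. Suppose that $I_1,\dots,I_t$ are shattered, where $y=t/W\ge1$.

Assume that $\R^W$ is divided into cells on each of which, for all $t$ instances, the inputs to the units of layer $\ell$ are fixed polynomials in $\w$ of degree at most $\ell$. For $\ell=1$ one cell suffices. Each activation has at most two breakpoints. By Lemma~\ref{lem:warren}, comparing the inputs with the breakpoints splits a cell into at most $(16eLUy)^W$ parts. On each part the outputs of layer $\ell$ are polynomials of degree at most $\ell$, so the assumption holds for $\ell+1$.

After $L$ rounds, the coordinates of every $\varphi(I_j,\w)$ are polynomials of degree at most $L$ on each cell. Substituting them into $\cF_{I_j}$ gives, for each cell, at most $t\Gamma$ polynomials of degree at most $aL$ whose signs determine all $t$ trees. One more application of Lemma~\ref{lem:warren} yields
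\[
2^y\le(16eLUy)^L\cdot 8eaL\Gamma y .
\]
Take logarithms, and use $L\le U$ and $(L+1)\log_2y\le y/2+(L+1)\log_2(2L+2)$. This gives $y=\cO(L\log U+\log\Gamma)$, as required.
\end{proof}

\end{document}
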